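# One Proxy for Every Loss: A Short Proof of Submodularity for GLISTER Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

GLISTER (Killamsetty et al. 2021a) scores a training subset by the validation log-likelihood reached after one gradient step. Its main theorem casts the resulting selection problem as submodular maximization for the logistic, squared, hinge and perceptron losses, and as weakly submodular maximization for cross-entropy. The original proof builds proxy objectives through four separate calculations. We replace them with one observation: subtracting an explicit multiple of the squared number of unselected points makes the objective monotone submodular, and changes no comparison between subsets of equal size. This proves all five cases together. It also gives monotonicity for the squared loss and exact submodularity for cross-entropy. We then state what the theorem implies for greedy selection, and recover the original proxies with their constants.

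## 1 Introduction

Submodularity is the usual justification for selecting training data greedily. Theorem 1 of Killamsetty et al. (2021a), which we call the *GLISTER theorem*, connects it to selection driven by a validation set. This note has two goals. **Goal 1:** Prove that theorem by a single argument covering every loss in it. **Goal 2:** Keep track of what it guarantees about the validation objective.

### 1.1 Background and Related Work

**Validation-Based Selection:** The original proof expands each loss, shifts its coefficients to be nonnegative, and replaces certain occurrences of the subset size by the budget. It recognizes the resulting *proxy* as concave over modular for the margin losses and as a graph-cut function for the squared loss. Cross-entropy requires two shifts and a separate estimate of marginal gains. RETRIEVE (Killamsetty et al. 2021b) obtains weak submodularity for a semi-supervised variant with cross-entropy. Tang et al. (2026) and Vafaee and Khan (2026) show that a closely related quadratic objective, left unmodified, is not submodular.

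**Making Set Functions Submodular:** Every set function is a difference of submodular functions (Narasimhan and Bilmes 2005). Iyer and Bilmes (2012, Lemmas 3.1 and 3.2) prove this by adding a large multiple of a strictly submodular function such as $\sqrt{|S|}$. That is the closest precedent for our argument, and our Lemma 1 is a quadratic version of their device, proved here from scratch. Padding a ground set with dummy elements is also standard (Buchbinder et al. 2014).

**Greedy Guarantees:** The basic bounds are due to Nemhauser, Wolsey and Fisher (1978) and Das and Kempe (2011). Additive errors under approximate submodularity appear in Krause and Cevher (2010). Iyer (2026), among others, uses the fact that adding a multiple of $|S|$ leaves greedy choices unchanged.

### 1.2 Our Contribution

We observe that one correction depending only on cardinality proves the entire GLISTER theorem. The only property of the loss that we use is a bound on its slope. We need no expansion of the loss, no concavity, and no notion of weak submodularity. The argument also handles the constraint $|S|\le k$ in the theorem's statement, whereas the original calculations assume $|S|=k$. Appendix A contains the whole proof and invokes no outside result. The other two appendices serve Goal 2 only.

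## 2 Problem Formulation

**Notation:** Let $\mathcal U$ be the training set, $\mathcal V$ a validation set of size $m$, and $1\le k\le|\mathcal U|$ the budget. Fix parameters $\theta$ and a step size $\eta>0$. Training point $j$ contributes the update $v_j=\eta\nabla_\theta LL_T(\theta,j)$, with any fixed choice of subgradient at a kink. The selection problem is

$$\max_{S\subseteq\mathcal U,\ |S|\le k}G(S),\qquad G(S)=LL_V\Big(\theta+\sum_{j\in S}v_j,\ \mathcal V\Big).\tag{1}$$

For $j\notin S$, write $S+j=S\cup\{j\}$ and $F(j|S)=F(S+j)-F(S)$. A set function $F$ is *monotone* if all these gains are nonnegative. It is *$\beta$-submodular*, or weakly submodular with parameter $\beta\in(0,1]$, if $F(j|S)\ge\beta F(j|T)$ whenever $S\subseteq T$ and $j\notin T$. *Submodular* means $\beta=1$, in which case it suffices to check sets $T=S+j'$. A monotone submodular function is $\beta$-submodular for every $\beta\le1$.

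**Special Cases:** As in the original proof, the scores are linear in the parameters being updated. The score of validation point $(x_i,y_i)$ is therefore

$$z_i(S)=z_i(\emptyset)+\sum_{j\in S}a_{ij},\qquad a_{ij}=v_j^{\top}x_i,$$

and $G(S)=\sum_{i\in\mathcal V}\ell_i(z_i(S))$, with $\ell_i$ as below. The first three rows are the *margin losses*, where $y_i=\pm1$. In the last row, $z$ and $a_{ij}$ have one coordinate for each class $c$.

| Loss | $\ell_i(z)$ | Slope bound $K_i$ |
|---|---|---|
| Logistic | $-\log(1+e^{-y_iz})$ | $1$ |
| Hinge | $\min(0,y_iz-1)$ | $1$ |
| Perceptron | $\min(0,y_iz)$ | $1$ |
| Squared | $-(y_i-z)^2$ | $2\lvert y_i-z_i(\emptyset)\rvert+2\sum_j\lvert a_{ij}\rvert$ |
| Cross-entropy | $z_{y_i}-\log\sum_ce^{z_c}$ | $2$ |

Put $\Delta=\max_j\sum_iK_i\|a_{ij}\|_\infty$. This number can be computed in time linear in the size of the array $(a_{ij})$.

**Proxies:** Let $N$ consist of $\mathcal U$ and $k$ dummy points with $v_j=0$. Deleting dummies maps the $k$-subsets of $N$ onto the feasible sets of (1) and preserves $G$. So (1) is the problem of maximizing $G$ over $k$-subsets of $N$. To select exactly $k$ real points, take $N=\mathcal U$ instead. Everything below holds for both choices.

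A *proxy* is a function $F:2^N\to\mathbb R$ such that $F-G$ is constant on $k$-subsets. A monotone proxy attains its maximum under $|S|\le k$ at a $k$-subset, and its optimal $k$-subsets are exactly those of $G$.

The original proof shows that selection is "an instance of" submodular maximization by exhibiting a proxy. This step cannot be skipped, because $G$ itself need not be submodular. For example, take logistic regression at $\theta=0$ with all features equal to $1$, one validation point, and two training points of opposite labels. Their updates cancel, so strict concavity gives

$$G(\{1\})+G(\{2\})<2G(\emptyset)=G(\emptyset)+G(\{1,2\}).$$

## 3 The Single-Proxy Framework

We first state the correction for a general set function.

**Lemma 1.** *Let $\lambda,\kappa\ge0$. Suppose that $G:2^N\to\mathbb R$ satisfies $G(j|S)\ge-\lambda$ for all $j\notin S$, and $G(j|S+j')-G(j|S)\le\kappa$ for all distinct $j,j'\notin S$. Then*

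$$F_{\lambda,\kappa}(S)=G(S)+\lambda|S|-\kappa\binom{|N\setminus S|}{2}$$

*is monotone submodular.*

The choice $\lambda=\Delta$, $\kappa=2\Delta$ gives the main result.

**Theorem 1.** *For each of the five validation losses, and any training loss,*

$$F(S)=G(S)-\Delta\,|N\setminus S|^2$$

*is a monotone submodular proxy. Hence (1) is an instance of cardinality constrained monotone submodular maximization.*

This contains every case of the GLISTER theorem. For the squared loss, the original proxy is non-monotone. For cross-entropy, the original parameter is $\beta=1/(2R^2+1)$, assuming a cross-entropy training loss and features of norm at most $R$. Theorem 1 gives $\beta=1$. If a nonnegative normalized function is wanted, use $F-F(\emptyset)$.

**Approximation Guarantees:** We use the following published bound (Nemhauser, Wolsey and Fisher 1978; Das and Kempe 2011). If $F$ is monotone and $\beta$-submodular, $S$ is the result of $k$ greedy steps, and $O$ is any $k$-subset, then

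$$F(O)-F(S)\le e^{-\beta}\big(F(O)-F(\emptyset)\big).\tag{2}$$

Theorem 1 thus gives the factor $1-1/e$ for all five losses. Here, as in the original analysis, the factor refers to the normalized proxy and not to $G$. The left side of (2) equals $G(O)-G(S)$, but the right side depends on the proxy. With the crude constants of Theorem 1 it is too large to be informative about $G$. Sharper constants in Lemma 1 can be used as follows.

**Corollary 1.** *Under the hypotheses of Lemma 1, let $S$ be the result of $k$ greedy steps on $G$ itself. Let $O$ be an optimal $k$-subset and $\Gamma=G(O)-G(\emptyset)$. Then*

$$G(O)-G(S)\le e^{-1}\big(\Gamma+\lambda k+\tfrac32\kappa k^2\big).$$

When $G$ is already monotone submodular, this is the classical bound.

**The Original Proxies:** The original proxies can give better bounds than Corollary 1 for large $k$. So that none of this quantitative information is lost, we verify them as well. Up to additive constants and with $N=\mathcal U$, they are the three functions below.

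**Proposition 1.**

*(a) For a margin loss, write $\ell_i(z)=\phi(y_iz)$ and let $\rho=\min_{i,j}y_ia_{ij}$. Then $\hat G(S)=\sum_i\phi\big(y_iz_i(S)+(k-|S|)\rho\big)$ is a monotone submodular proxy.*

*(b) For the squared loss, let $\sigma=\min_{j,j'}\sum_ia_{ij}a_{ij'}$. Then $\hat G(S)=G(S)+\sigma|S|^2$ is a submodular proxy.*

*(c) For cross-entropy, let $D=\max_{i,j,c}a_{ijc}-\min_{i,j,c}a_{ijc}$. Then $\hat G(S)=G(S)+m(\eta+D)|S|$ is a monotone $\beta$-submodular proxy with $\beta=\eta/(\eta+D)$. If the training loss is also cross-entropy and all features have norm at most $R$, then $\beta\ge1/(2R^2+1)$.*

In this form, each original construction uses one of the two corrections in Lemma 1. Part (b) uses a quadratic term, part (c) a linear term, and part (a) a linear term inside each margin.

## 4 Conclusion

The GLISTER theorem follows, with a stronger conclusion, from a bound on marginal gains and a quadratic correction in the subset size. The same argument applies to any model for which such a bound is available. The form of the loss matters in the size of the correction, and that size determines what greedy selection guarantees about the validation objective.

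## Appendix A: Proof of Submodularity (Lemma 1 and Theorem 1)

*Proof of Lemma 1.* For $j\notin S$,

$$F_{\lambda,\kappa}(j|S)=\big[G(j|S)+\lambda\big]+\kappa\big(|N\setminus S|-1\big).$$

Both summands are nonnegative, which gives monotonicity. Adding a point $j'\ne j$ to $S$ raises the first by at most $\kappa$ and lowers the second by exactly $\kappa$, which gives submodularity. ∎

**Theorem 1 (restated).** *For all five losses, $F(S)=G(S)-\Delta|N\setminus S|^2$ is a monotone submodular proxy.*

*Proof.* Each $\ell_i$ is $K_i$-Lipschitz for $\|\cdot\|_\infty$ on the convex hull of the scores $z_i(S)$. Indeed, the margin losses have slope at most $1$ in absolute value, the squared loss has derivative $2(y_i-z)$, and the cross-entropy gradient is a difference of two probability vectors. Hence $|G(j|S)|\le\Delta$.

Lemma 1 therefore applies with $\lambda=\Delta$ and $\kappa=2\Delta$, and $F_{\Delta,2\Delta}=F+\Delta|N|$. Finally, $F-G$ depends only on $|S|$, so $F$ is a proxy. ∎

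## Appendix B: Proof of the Greedy Bound (Corollary 1)

*Proof.* Restrict the ground set to $S\cup O$, which has size $\nu\le2k$, and form $F_{\lambda,\kappa}$ there. The run that produced $S$ is still a greedy run for $G$. It is also a greedy run for $F_{\lambda,\kappa}$, since at each step the correction adds the same amount to every candidate. Now apply (2) with $\beta=1$, using

$$F_{\lambda,\kappa}(O)-F_{\lambda,\kappa}(\emptyset)=\Gamma+\lambda k+\kappa\,\frac{k(2\nu-k-1)}2\le\Gamma+\lambda k+\tfrac32\kappa k^2.\qquad∎$$

## Appendix C: Verification of the Original Proxies (Proposition 1)

*Proof.* In each case, setting $|S|=k$ shows that $\hat G$ is a proxy.

(a) Adding $j$ moves the $i$-th argument of $\phi$ to the right by $y_ia_{ij}-\rho\ge0$, whatever $S$ is. Since $\phi$ is nondecreasing and concave, the resulting increment is nonnegative and cannot increase as $S$ grows.

(b) For distinct $j,j'\notin S$,

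$$\hat G(j|S+j')-\hat G(j|S)=2\sigma-2\sum_ia_{ij}a_{ij'}\le0.$$

(c) Let $p_i(S)$ be the softmax of $z_i(S)$, and let $a_{\min}=\min_{i,j,c}a_{ijc}$. Then

$$\hat G(j|S)=\sum_i\Big(\eta+D+a_{ijy_i}-\log\sum_cp_{ic}(S)\,e^{a_{ijc}}\Big).$$

Each logarithm lies in $[a_{\min},a_{\min}+D]$. So every gain of $j$ lies in $[w_j,w_j+mD]$, where

$$w_j=\sum_i(\eta+a_{ijy_i}-a_{\min})\ge m\eta.$$

The gains of $j$ are thus positive, and any two have ratio at least $\eta/(\eta+D)$.

For a cross-entropy training loss, $a_{ijc}=\eta\,(\mathbf 1[c=y_j]-q_{jc})\langle x_j,x_i\rangle$, where $q_j$ is the predicted class distribution of training point $(x_j,y_j)$ at $\theta$. Hence $|a_{ijc}|\le\eta R^2$, so $D\le2\eta R^2$ and $\beta\ge1/(2R^2+1)$. ∎
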